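# The exact worst-case null distribution for Fisher's combination of sequentially dependent discrete p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lancaster's mean-value and mid-p adjustments bring discrete p-values into Fisher's combination, but their usual calibrations assume independence. We determine their largest possible null tail probability, for every number $n$ of tests and every threshold, when each p-value is computed conditionally on the earlier data and the dependence is otherwise unrestricted. The answer is Fisher's formula with the Poisson distribution replaced by a generalized Poisson distribution. In this setting the mid-p test is valid for all $n$ and all levels $\alpha\le1/2$ once $2.9520\ldots$ is added to the chi-squared critical value, and no smaller constant works. For fixed $\alpha<1/2$, the worst-case size of the mean-value chi-squared test tends to $2\alpha$. More generally, we solve the extremal boundary-crossing problem for sums whose increments are conditionally dominated in increasing convex order, provided the dominating laws have convex tail averages. This covers weighted mean-value combinations, interim analyses, and stages containing arbitrarily dependent p-values.

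## 1. Introduction

### 1.1 Challenges in combining dependent discrete p-values

A discrete p-value $P$ determines an interval $I=(a,b]$, where $b=P$ and $b-a$ is the null probability of the observed value. Lancaster [15] replaced Fisher's summand $-2\log P$ by the mean-value or the median-value (mid-p) statistic,

$$
\ddot Z=\frac1{b-a}\int_a^b(-2\log u)\,du,\qquad \tilde Z=-2\log\frac{a+b}2 ,
$$

and compared the sums $S_n=\sum_j\ddot Z_j$ and $\tilde S_n=\sum_j\tilde Z_j$ with $\chi^2_{2n}$. Contador and Wu [8] derived $\ddot Z$ and the mid-p-value by minimizing a Wasserstein distance. They also showed that a moment-matched gamma distribution gives asymptotically exact tests under independence and a Lyapunov condition; see [9] for other combination methods. They left the dependent case open.

Any joint null distribution can be described one variable at a time, so we compute each p-value conditionally on the earlier data. Such p-values arise directly in adaptive trials [2, 5] and in the successive $2\times2$ tables of a survival study. In the continuous case they are independent and uniform [20], and Fisher's test is exact. In the discrete case they remain dependent, because the values attainable at one stage can depend on the past.

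Moment matching does not account for this dependence. Let each p-value be $1/2$ or $1$ with equal conditional probability, so that the variables $(\ddot Z_j-2)/(2\log2)$ are the steps of a simple random walk. Once the walk reaches $-m$ or $3m$, let all later tests be uninformative, with $I=(0,1]$. As $n\to\infty$, the walk ends at $3m$ with probability tending to $1/4$, and this point is $\sqrt3>1.645$ standard deviations above the mean. The gamma test with the exact mean and variance of $S_n$ thus has limiting size $0.25$ at nominal level $0.05$, however large $m$ is.

The available finite-sample guarantees are inequalities. Rubin-Delanchy, Heard and Lawson [21] bounded the tail of $\tilde S_n$ for independent mid-p-values by Chernoff's inequality, by Cantelli's inequality, and by shifting $\chi^2_{2n}$ by $2n\log2$. See also [12, 24]. The comparison method of Pinelis [19] and Bentkus [3] allows sequential dependence and bounds the tail by $e$ times the chi-squared tail. At a fixed level, each of these bounds raises the critical value by an amount of order at least $\sqrt n$.

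### 1.2 Contributions of this work

Our first result is the exact worst case. Put $\delta=1$ for $S_n$ and $\delta=\log2$ for $\tilde S_n$. Over all sequentially dependent discrete nulls (Definition 2.1), the supremum of the probability that the statistic is at least $2t$ equals

$$
Q_{n,\delta}(t)=\sum_{k=0}^{n-1}\frac{\theta(\theta+k\delta)^{k-1}}{k!}\,e^{-\theta-k\delta},\qquad \theta=t-n\delta>0, \tag{1}
$$

with $Q_{n,\delta}(t)=1$ for $t\le n\delta$. At $\delta=0$ this is Fisher's formula for $\mathbb P(\chi^2_{2n}\ge2t)$. The summands are the generalized Poisson probabilities of [7].

Second, (1) gives a simple rule. For every $n$ and every $\alpha\le1/2$, comparing $\tilde S_n-3$ with $\chi^2_{2n}$ is a valid test under all these nulls. The best constant in place of $3$ is $2.9520\ldots$.

Third, we obtain the exact worst case for the mean-value adjustment of all scores with convex tail averages, with arbitrary positive weights and arbitrary upper stopping boundaries. The convexity condition is also necessary for our formula among continuously differentiable, square-integrable scores.

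For $n=1$ these extremal problems are classical. Their solution is the Hardy–Littlewood transform [4, 16], and for mid-p-values it is Meng's factor of two [17]. Our one-step bounds use convex majorants and pooling of an upper tail, as in Bayesian persuasion [10, 14]. The additional ingredient is a class of functions that this optimization preserves, which lets us iterate it without loss. Sharp bounds for adapted sums under other constraints appear in [11, 25]. Inflation by a factor of up to two under adaptively chosen variances is known for normal observations [18].

## 2. Adjusting dependent discrete statistics with the Wasserstein metric

A *cell* is an interval $I=(a,b]\subset(0,1]$, of length $|I|>0$.

**Definition 2.1.** A *design* is a sequence of random cells $I_1,\dots,I_n$, adapted to a filtration $(\mathcal F_j)$, with the following property. Given $\mathcal F_{j-1}$, the cell $I_j$ is drawn from a countable family of disjoint cells of total length one, each with probability equal to its length. The p-value $P_j$ is the right endpoint of $I_j$. The design is *finite* if each family is finite and is determined by the earlier cells.

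Every joint null distribution of discrete statistics $X_1,\dots,X_n$ gives a design. Take $I_j=(F_j(X_j-),F_j(X_j)]$, where $F_j$ is the conditional distribution function of $X_j$ given its predecessors. Conversely, every finite design arises this way, with $X_j=P_j$.

A *score* is a continuous, nonincreasing, nonconstant, integrable function $q$ on $(0,1)$. We set $q(1)=q(1-)$. Its mean-value adjustment and its *tail average* are

$$
\zeta_q(I)=\frac1{|I|}\int_Iq(u)\,du,\qquad \bar q(p)=\zeta_q((0,p]).
$$

Throughout, $U,U_1,U_2,\dots$ are independent uniform variables on $(0,1)$, and $\Gamma_k=-\sum_{j\le k}\log U_j$.

Contador and Wu suggested approaching dependence through a distance between random vectors. The adapted Wasserstein distance [1] serves this purpose. It minimizes over *bicausal* couplings, in which each vector keeps its own conditional law given the past of both.

**Proposition 1.** *Let $q$ be a score with $\sigma^2=\operatorname{Var}q(U)<\infty$, and let $Y_1,\dots,Y_n$ be independent copies of $q(U)$. Minimize $\mathbb E\sum_j(Z_j-Y_j)^2$ over bicausal couplings of $X$ and $Y$, and over functions $Z_j$ of $X_1,\dots,X_j$ that are nonincreasing in $X_j$. The minimum is attained at $Z_j=\zeta_q(I_j)$ and equals $n\sigma^2-\operatorname{Var}\sum_j\zeta_q(I_j)$.*

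Thus the minimum-distance adjustment extends to dependent data. The rest of the paper concerns its null distribution.

## 3. Worst-case null distributions of adjusted statistics

### 3.1 A general framework

Fix scores $q_1,\dots,q_n$ with means $\mu_j=\bar q_j(1)$. In any design, Jensen's inequality shows that the conditional law of $Z_j=\zeta_{q_j}(I_j)$ satisfies

$$
\mathbb E[h(Z_j)\mid\mathcal F_{j-1}]\le\mathbb E\,h(q_j(U))\quad\text{for all nondecreasing convex }h\ge0. \tag{2}
$$

Consider the test that rejects if $Z_1+\dots+Z_k\ge c_k$ for some $k\le n$. Here $c_k\in(-\infty,\infty]$ and $c_n<\infty$. A test without interim analyses has $c_k=\infty$ for $k<n$. Define

$$
c_k^*=\min_{k\le l\le n}\Big(c_l-\sum_{k<j\le l}\mu_j\Big), \tag{3}
$$

$$
\beta=\mathbb P\Big(\sum_{j<k}q_j(U_j)+\bar q_k(U_k)\ge c_k^*\ \text{ for some }k\le n\Big). \tag{4}
$$

**Theorem 3.1.** *Suppose that $\bar q_1,\dots,\bar q_n$ are convex. Every adapted sequence satisfying (2) obeys*

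$$
\mathbb P(Z_1+\dots+Z_k\ge c_k\text{ for some }k\le n)\le\beta .
$$

*The supremum of the left side over finite designs, with $Z_j=\zeta_{q_j}(I_j)$, equals $\beta$.*

The least favorable design keeps the p-values nearly continuous, except for one cell $(0,p]$ at each stage. That cell is as long as possible subject to carrying the sum to $c_k^*$. If it occurs, all later tests are uninformative.

Since $\bar q(p)=\int_0^1q(ps)\,ds$, every convex score satisfies the hypothesis. Examples are Fisher's $-2\log u$, Edgington's $-u$, the soft-thresholded score $(-2\log(u/\tau))_+$, the powers $u^{-\gamma}$ with $0<\gamma<1$, and their positive multiples. The next result describes what happens without convexity.

**Proposition 2.** *Let $q$ be a square-integrable score.*

*(i) If $q$ is continuously differentiable and $\bar q$ is not convex, then some finite design has rejection probability greater than $\beta$, with $n=2$, $q_1=wq$, $q_2=q$, and a suitable weight $w>0$ and boundary.*

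*(ii) Fix $0<\alpha<1/2$, and let $t_n$ be the $1-\alpha$ quantile of $\sum_{j\le n}q(U_j)$. Whether or not $\bar q$ is convex, the supremum over designs of $\mathbb P(\sum_{j\le n}\zeta_q(I_j)\ge t_n)$ tends to $2\alpha$.*

Part (i) applies to the scores of Stouffer, George and Pearson. They are unbounded below, so $\bar q'(p)=(q(p)-\bar q(p))/p\to-\infty$ as $p\to1$.

### 3.2 The mean-value and the median-value $\chi^2$ statistics

The median-value statistic averages before taking the logarithm. To treat both of Lancaster's statistics together, define for $r>-1$

$$
\zeta_r(I)=-\frac1r\log\Big(\frac1{|I|}\int_Iu^r\,du\Big),\qquad S_k^{(r)}=2\sum_{j\le k}\zeta_r(I_j),\qquad \delta=\frac{\log(1+r)}r ,
$$

taking limits at $r=0$. Then $S_n^{(0)}=S_n$ with $\delta=1$, and $S_n^{(1)}=\tilde S_n$ with $\delta=\log2$. Fisher's unadjusted statistic is the limit as $r\to\infty$, where $\delta\to0$.

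**Theorem 3.2.** *Let $r>-1$, and define $c_k^*$ by (3) with every $\mu_j=\delta$. Then*

$$
\sup\mathbb P\big(S_k^{(r)}\ge2c_k\text{ for some }k\le n\big)=\mathbb P\big(\Gamma_k+\delta\ge c_k^*\text{ for some }k\le n\big). \tag{5}
$$

*The supremum may be taken over all designs or over finite designs. In particular, for all $n$ and $t$,*

$$
\sup\mathbb P\big(S_n^{(r)}\ge2t\big)=Q_{n,\delta}(t). \tag{6}
$$

For $r=1$, the upper bound uses only that the mid-p-values $M_j$ satisfy $\mathbb E[g(M_j)\mid\mathcal F_{j-1}]\le\mathbb E\,g(U)$ for nonincreasing convex $g$. It therefore also covers conditional p\*-values [24].

Negative values of $r$ give likelihood ratio tests. Suppose that under the alternative each cell $I$ has conditional probability $\int_I(1+r)u^r\,du$, with $-1<r<0$. The likelihood ratio is then $\exp\{-r(S_n^{(r)}/2-n\delta)\}$, whatever the design, and (6) gives its exact worst-case calibration.

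## 4. Valid testing procedures

### 4.1 Adjustment of the null distribution

**Corollary 1.** *For $r>-1$, the quantity $Q_{n,\delta}(S_n^{(r)}/2)$ is a valid p-value under every design. It is the smallest nonincreasing function of $S_n^{(r)}$ with this property.*

When $r>0$, a fixed addition to the chi-squared critical value is enough. Write $\chi^2_{1-\alpha,2n}$ for that critical value, $\phi$ for the standard normal density, and $z_\alpha$ for the upper $\alpha$ normal quantile.

**Theorem 4.1.** *Let $r>0$ and $\kappa=2\delta+\delta^2/(1-\delta)$. For every design, every $n$ and every $\alpha\le1/2$,*

$$
\mathbb P\big(S_n^{(r)}\ge\chi^2_{1-\alpha,2n}+\kappa\big)\le\alpha . \tag{7}
$$

*For fixed $\alpha\in(0,1)$ and $b\in\mathbb R$, the supremum over designs satisfies*

$$
\sup\mathbb P\big(S_n^{(r)}\ge\chi^2_{1-\alpha,2n}+b\big)=\alpha+\frac{(\kappa-b)\phi(z_\alpha)}{2\sqrt n}+o(n^{-1/2}). \tag{8}
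$$

*Hence at no level can a constant smaller than $\kappa$ work for all $n$. For the median-value statistic,*

$$
\kappa=2\log2+\frac{(\log2)^2}{1-\log2}=2.9520\ldots.
$$

By Proposition 2(ii), no such constant exists for the mean-value statistic at levels $\alpha<1/2$. An uninformative test adds $2$ to $S_n$, as much as a continuous test adds on average, so an early lead can be kept until the end. The same test adds only $2\log2$ to $\tilde S_n$, so the lead erodes.

### 4.2 Combining p-values with interim analyses

**Corollary 2.** *Let $r>-1$, and let $b_1,\dots,b_n$ be real numbers with $b_{k+1}-b_k\ge2\delta$. Let $\alpha=\mathbb P(2\Gamma_k\ge b_k\text{ for some }k\le n)$ be the size of this boundary for continuous p-values. The test that rejects when $S_k^{(r)}\ge b_k+2\delta$ for some $k\le n$ has worst-case size exactly $\alpha$.*

For such boundaries the exact correction is $2$ for the mean-value statistic and $2\log2$ for the median-value statistic, regardless of the number of analyses.

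### 4.3 Combining groups of arbitrarily dependent p-values

Conditional distributions are needed only between stages. Within a stage the dependence may be unknown, as with several endpoints measured on one cohort.

**Corollary 3.** *Suppose that stage $k$ yields $m_k$ arbitrarily dependent, $\mathcal F_k$-measurable p-values, each satisfying $\mathbb P(P_{ki}\le u\mid\mathcal F_{k-1})\le u$ for all $u\in(0,1)$. Then*

$$
\mathbb P\Big(\sum_{k=1}^n\frac1{m_k}\sum_{i=1}^{m_k}(-\log P_{ki})\ge t\Big)\le Q_{n,1}(t). \tag{9}
$$

*No smaller bound holds for all $m_1,\dots,m_n$, even for conditionally uniform p-values. If each $P_{ki}$ comes from a cell $I_{ki}$ whose conditional law is as in Definition 2.1, then $-\log P_{ki}$ may be replaced by $\zeta_0(I_{ki})$. The bound is then sharp for each choice of $m_1,\dots,m_n$.*

For $n=1$, (9) is the known fact that $e$ times a geometric mean of p-values is a p-value [23].

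## 5. Numerical studies

Table 1 evaluates (1) at the ordinary chi-squared critical value.

**Table 1.** Worst-case size of Lancaster's tests over all designs, at nominal level $0.05$.

| $n$ | 1 | 2 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| Mean-value $S_n$ | 0.136 | 0.129 | 0.122 | 0.117 | 0.106 | 0.100 |
| Median-value $\tilde S_n$ | 0.100 | 0.093 | 0.085 | 0.078 | 0.062 | 0.050 |

For $n=100$ and $\alpha=0.05$, the chi-squared critical value is $234.0$. Theorem 4.1 shows that $237.0$ is valid for $\tilde S_n$ under every design. The best of the three bounds in [21], stated there under independence, requires $253.0$.

## 6. Discussion

Under sequential dependence, Lancaster's statistics have a sharp calibration that is as explicit as Fisher's. It uses only the observed cells, so it requires no knowledge of the tests that would have followed other outcomes.

Three limitations remain. First, the p-values must be conditional on earlier stages; correlated marginal p-values are covered only within the groups of Corollary 3. Second, the calibration is exact in the worst case and can be conservative for a particular design, especially a coarse one. When independence holds and the null distributions are known, a calibration that uses them can be more powerful. Third, for scores such as Stouffer's we determine only the limiting worst-case size. By Proposition 2(i), their general finite-sample solution requires a different least favorable design.

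## Appendix A: Proofs

### A.1 Proof of Proposition 1

Condition on the past of both vectors, and let $v_I$ be the value of $Z_j$ on the cell $I$. These values are nonincreasing along $(0,1]$. Optimality of the quantile coupling shows that the conditional expectation of $(Z_j-Y_j)^2$ is at least

$$
\sum_I\int_I(v_I-q(u))^2\,du\ \ge\ \sum_I\int_I(\zeta_q(I)-q(u))^2\,du=\sigma^2-\operatorname{Var}(\zeta_q(I_j)\mid X_1,\dots,X_{j-1}).
$$

Equality holds at every stage if $I_j$ is the cell containing $U_j$, $Y_j=q(U_j)$ and $v_I=\zeta_q(I)$. This coupling is bicausal. The centered variables $\zeta_q(I_j)$ are martingale differences, so their variances add. ∎

### A.2 A backward recursion

The following setting covers Theorems 3.1 and 3.2. Stage $k$ assigns a value $\zeta^{[k]}(I)$ to each cell. There is a score $q_k$ with $\zeta^{[k]}((a,b])\ge q_k(b)$, and $\eta_k(p)=\zeta^{[k]}((0,p])$ is continuous and nonincreasing. Define $c_k^*$ and $\beta$ by (3) and (4), with $\eta_k$ in place of $\bar q_k$ and $\mu_k=\eta_k(1)$. Note that

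$$
c_k^*\le c_k,\qquad c_{k-1}^*\le c_k^*-\mu_k . \tag{10}
$$

Let $p_k(x)=\mathbb P(x+\eta_k(U)\ge c_k^*)$. Starting from $V_n=0$, define

$$
f_k(x)=\begin{cases}1,&x\ge c_k^*,\\ V_k(x),&x<c_k^*,\end{cases}\qquad
V_{k-1}(x)=p_k(x)+\int_{p_k(x)}^1f_k(x+q_k(u))\,du. \tag{11}
$$

For $u>p_k(x)$ we have $x+q_k(u)\le x+\eta_k(u)<c_k^*$, so $f_k$ may be replaced by $V_k$ in the integral. Conditioning on $U_k$ gives, by backward induction,

$$
V_{k-1}(x)=\mathbb P\Big(x+\sum_{k\le j<l}q_j(U_j)+\eta_l(U_l)\ge c_l^*\text{ for some }k\le l\le n\Big).
$$

Thus all $V_k$ and $f_k$ are nondecreasing, and $V_0(0)=\beta$.

**Lemma A.1.** *(a) The supremum of the rejection probability over finite designs is at least $\beta$.*

*(b) Let $Z_1,\dots,Z_n$ be adapted. If their conditional laws satisfy $\mathbb E[f_k(x+Z_k)\mid\mathcal F_{k-1}]\le V_{k-1}(x)$ for all $x$ and $k$, then the rejection probability is at most $\beta$.*

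*Proof.* (a) Let $W_k(x)$ be the supremum, over finite continuations from the sum $x$ at stage $k$, of the probability of rejecting after stage $k$. Then $W_n=V_n=0$. Suppose that $W_k\ge V_k$.

If the sum $y$ at stage $k$ is at least $c_k^*$, use the single cell $(0,1]$ at all later stages. Rejection is then certain, at a minimizing index in (3). Hence, for every $y$, rejection at stage $k$ or later can be achieved with probability at least $f_k(y)-\varepsilon$, for any $\varepsilon>0$.

From the sum $x$ at stage $k-1$, put $p=p_k(x)$. Use the cell $(0,p]$ and a grid of equal cells on $(p,1]$, omitting either part if it is empty. On the first cell, $x+\eta_k(p)\ge c_k^*$. Therefore

$$
W_{k-1}(x)\ge p+\sum_{(a,b]\text{ in the grid}}(b-a)f_k(x+q_k(b)),
$$

where $f_k(-\infty)$ is read as a limit. This is a Riemann sum of a bounded monotone function. Refining the grid gives $W_{k-1}\ge V_{k-1}$.

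(b) Write $\Sigma_k=Z_1+\dots+Z_k$. We claim that

$$
\mathbb P(\Sigma_l\ge c_l^*\text{ for some }l>k\mid\mathcal F_k)\le V_k(\Sigma_k).
$$

This holds for $k=n$. If it holds for $k$, then the corresponding probability with $l\ge k$ is at most $f_k(\Sigma_k)$. Conditioning on $\mathcal F_{k-1}$ proves the claim for $k-1$. Finally take $k=0$ and use $c_l^*\le c_l$. ∎

### A.3 Proof of Theorem 3.1

Let $\mathcal K_c$ be the class of nondecreasing functions $f:\mathbb R\to[0,1]$ that are convex on $(-\infty,c]$ and equal to one on $[c,\infty)$. An upward jump at $c$ is allowed.

**Lemma A.2.** *Let $q$ be a score with mean $\mu$ and convex $\bar q$. For $f\in\mathcal K_c$, put*

$$
p(x)=\mathbb P(x+\bar q(U)\ge c),\qquad Tf(x)=p(x)+\int_{p(x)}^1f(x+q(u))\,du .
$$

*Then $Tf\in\mathcal K_{c-\mu}$. Moreover, $\mathbb Ef(x+Z)\le Tf(x)$ for every $x$ and every $Z$ such that $\mathbb Eh(Z)\le\mathbb Eh(q(U))$ for all nondecreasing convex $h\ge0$.*

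*Proof.* By translation, assume $c=\mu=0$. For $x\ge0$ we have $Tf(x)=1$, so consider $x<0$.

*Step 1: the function $p$.* We have $\bar q'(u)=(q(u)-\bar q(u))/u\le0$. If this derivative vanished at some $u_0\in(0,1)$, then $q$ would be constant on $(0,u_0]$. Convexity would force $\bar q'=0$ everywhere, and $q$ would be constant. Hence $q<\bar q$ on $(0,1)$, and $\bar q$ is strictly decreasing.

On $(-q(0+),0)$, the function $p$ is the inverse of the increasing concave function $-\bar q$. To the left of this interval it is zero. So $p$ is continuous and convex on $(-\infty,0)$. Define

$$
m(x)=\bar q(p(x))-q(p(x))=-x-q(p(x))\quad\text{if }p(x)>0,
$$

and $m(x)=0$ otherwise. This function is also continuous on $(-\infty,0)$.

*Step 2: reduction to ramps.* Let $g_s(y)=\min\{1,(1+y/s)_+\}$ for $s>0$, and let $g_0(y)=\mathbf 1\{y\ge0\}$. For $y<0$, a function $f\in\mathcal K_0$ has the representation

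$$
f(y)=f(-\infty)+\int_{(0,\infty)}(y+s)_+\,\nu(ds),
$$

where $\nu$ is its reflected second-derivative measure. Letting $y\uparrow0$ gives $\int s\,\nu(ds)=f(0-)-f(-\infty)$. Thus, on the whole line,

$$
f=f(-\infty)\cdot1+\int g_s\,s\,\nu(ds)+(1-f(0-))\,g_0 ,
$$

with nonnegative weights of total mass one. The operator $T$ respects such mixtures, and $T1=1$. It suffices to prove both assertions for $f=g_s$.

*Step 3: evaluation of $Tg_s$.* For $s>0$, define the convex function

$$
A_s(x)=\int_0^1\Big(1+\frac{x+q(u)}s\Big)_+du .
$$

Write $p=p(x)$ and $m=m(x)$. For $u\le p$ we have $x+q(u)\ge-m$, and $\int_0^p(x+q(u))\,du=0$. For $u>p$ we have $x+q(u)\le-m$ and $x+q(u)<0$.

If $s\ge m$ and $s>0$, the interval $(0,p]$ therefore contributes exactly $p$ to $A_s(x)$. On $(p,1)$ the integrand equals $g_s(x+q(u))$. If $s\le m$, then $g_s(x+q(u))=0$ for $u>p$. Hence

$$
Tg_s(x)=\begin{cases}A_s(x),&s\ge m(x),\ s>0,\\ p(x),&s\le m(x).\end{cases} \tag{12}
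$$

Both cases apply when $s=m(x)>0$. Consequently $Tg_s(x)=A_t(x)$ whenever $t=\max\{s,m(x)\}$ is positive.

*Step 4: the inequality.* For $t\ge s$ and $t>0$, we have $g_s(y)\le(1+y/t)_+$. The right side is nondecreasing and convex, so $\mathbb Eg_s(x+Z)\le A_t(x)$. Take $t=\max\{s,m(x)\}$ if this is positive. Otherwise $s=0$, $p(x)=0$, and $x+q(u)<0$ for all $u$. Then $A_t(x)\to0=Tg_0(x)$ as $t\downarrow0$.

*Step 5: convexity.* For $s=0$ we have $Tg_0=p$, which is convex. Let $s>0$. By Step 3, $Tg_s$ is continuous on $(-\infty,0)$. Near a point where $m(x)<s$, it coincides with the convex function $A_s$. At a point where $m(x)\ge s$, it touches its convex minorant $p$. In either case it has a local supporting line.

A continuous function with a local supporting line at every point is convex. Otherwise, after subtracting a chord, it would have a positive maximum inside an interval. At the leftmost maximizer the supporting line would be horizontal, so nearby points on the left would also be maximizers, a contradiction.

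Thus $Tg_s$ is convex on $(-\infty,0)$. Being bounded there, it is nondecreasing. Since $Tg_s\le1=Tg_s(0)$, it belongs to $\mathcal K_0$. ∎

To prove the theorem, use Section A.2 with $\eta_k=\bar q_k$. The indicator $f_n$ belongs to $\mathcal K_{c_n^*}$. If $f_k\in\mathcal K_{c_k^*}$, then Lemma A.2 gives $V_{k-1}\in\mathcal K_{c_k^*-\mu_k}$. By (10) and (11), $f_{k-1}\in\mathcal K_{c_{k-1}^*}$. The inequality in Lemma A.2 therefore applies at every stage, and both assertions follow from Lemma A.1. ∎

### A.4 Proof of Proposition 2

Center $q$, and let $\sigma^2=\mathbb E\,q(U)^2$.

(i) The function $\bar q$ is twice continuously differentiable. Choose $p_0$ with $\bar q''(p_0)<0$. Since $\bar q'\le0$ everywhere, $\bar q'(p_0)<0$. Put $c=\bar q(p_0)>0$, $c_1=\infty$ and $c_2=c$.

The bounded function $H(y)=\mathbb P(\bar q(U)\ge y)$ is the inverse of $\bar q$ near $c$. Hence $H(c)=p_0$ and $H''(c)=-\bar q''(p_0)/\bar q'(p_0)^3<0$. By (4),

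$$
\beta\le\mathbb P(w\bar q(U)\ge c)+\mathbb EH(c-wq(U)).
$$

Hardy's inequality gives $\bar q\in L^2$, so the first term is $o(w^2)$ as $w\downarrow0$. Taylor's formula and dominated convergence show that the second is $p_0+w^2\sigma^2H''(c)/2+o(w^2)$. Thus $\beta<p_0$ for small $w$. However, an uninformative first test followed by the cells $(0,p_0]$ and $(p_0,1]$ rejects with probability $p_0$.

(ii) We have $t_n/(\sigma\sqrt n)\to z_\alpha>0$. Lemma A.1(a) does not require convexity. Since $\bar q\ge q$, the supremum is at least $\mathbb P(\max_{k\le n}\sum_{j\le k}q(U_j)\ge t_n)$. This tends to $2\alpha$ by Donsker's theorem and the reflection principle.

For the upper bound, take any sequence of designs. Continue each sequence $Z_j=\zeta_q(I_j)$ beyond stage $n$ by independent copies of $q(U)$. Every conditional variance is at most $\sigma^2$. Let $k_n(s)$ be the largest index at which the accumulated conditional variance is at most $sn\sigma^2$. This is a stopping time bounded by $(1+s)n$, and the accumulated variance there is within $\sigma^2$ of $sn\sigma^2$. Jensen's inequality also gives

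$$
\mathbb E\big[Z_j^2\mathbf 1\{|Z_j|>\varepsilon\sqrt n\}\mid\mathcal F_{j-1}\big]\le\mathbb E\big(2|q(U)|-\varepsilon\sqrt n\big)_+^2\longrightarrow0 .
$$

So the normalized conditional variances up to $k_n(s)$ sum to $s+o(1)$, and the conditional Lindeberg condition holds. Under these two conditions, the martingale invariance principle [13] states that $(\sigma\sqrt n)^{-1}\sum_{j\le k_n(s)}Z_j$ converges weakly, as a process in $s$, to standard Brownian motion. We have $k_n(s)=n$ for some $s\le1$. The upper limit of the rejection probability is therefore at most the probability that Brownian motion reaches $z_\alpha$ by time one, which is $2\alpha$. ∎

### A.5 Proof of Theorem 3.2

Use Section A.2 with $\zeta^{[k]}=\zeta_r$ and $q_k(u)=-\log u$. Direct integration gives $\eta_k(p)=-\log p+\delta$. Thus $\beta$ is the right side of (5), and it remains to verify the hypothesis of Lemma A.1(b).

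Let $Y=-\log U$. Define the increasing function $\psi(x)=(1-e^{-rx})/r$, with $\psi(x)=x$ when $r=0$. Then

$$
\psi(x+y)=\psi(x)+e^{-rx}\psi(y),\qquad \mathbb E\psi(Y)=\psi(\delta),\qquad \psi(\zeta_r(I))=\frac1{|I|}\int_I\psi(-\log u)\,du. \tag{13}
$$

Call a function *$\psi$-convex* if it is a convex function of $\psi$. By the first identity, translation preserves this property. Define $\mathcal K_c^\psi$ like $\mathcal K_c$, with $\psi$-convexity in place of convexity.

Suppose that $f_k\in\mathcal K_c^\psi$, where $c=c_k^*$. Let $h=f_k$ on $(-\infty,c-\delta]$. On $[c-\delta,\infty)$, let $h$ be the affine function of $\psi$ with $h(c-\delta)=f_k(c-\delta)$ and $h(c)=1$. On the $\psi$ scale, we have replaced the end of a convex graph by its extended chord. So $h$ is nondecreasing and $\psi$-convex on $\mathbb R$, and $h\ge f_k$. Jensen's inequality and (13) give

$$
\mathbb E[f_k(x+\zeta_r(I_k))\mid\mathcal F_{k-1}]\le\mathbb Eh(x+Y).
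$$

The first two identities in (13) also give $\mathbb Eh(c-\delta+Y)=h(c)=1$. For $x\le c-\delta$, the memoryless property of $Y$ therefore yields

$$
\mathbb Eh(x+Y)=\mathbb E[f_k(x+Y);\,x+Y<c-\delta]+\mathbb P(x+Y\ge c-\delta)=V_{k-1}(x).
$$

For $x\ge c-\delta$ we have $V_{k-1}(x)=1$. The required inequality thus holds for all $x$.

On $(-\infty,c-\delta]$, the function $V_{k-1}$ is an average of translates of $h$. Hence $V_{k-1}\in\mathcal K^\psi_{c-\delta}$, and (10) gives $f_{k-1}\in\mathcal K^\psi_{c_{k-1}^*}$. Backward induction from the indicator $f_n$ proves (5).

For (6), take $c_n=t$ and $c_k=\infty$ for $k<n$. With $\theta=t-n\delta$, the event on the right of (5) is that $\Gamma_k\ge\theta+(k-1)\delta$ for some $k\le n$. It is certain if $\theta\le0$.

Let $\theta>0$. The density of $(\Gamma_1,\dots,\Gamma_k)$ is $e^{-y_k}$ on $0<y_1<\dots<y_k$. So the first crossing occurs at index $k+1$ with probability $e^{-\theta-k\delta}a_k(\theta)$, where $a_0=1$ and

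$$
a_k(\theta)=\operatorname{Vol}\{0<y_1<\dots<y_k:\ y_i<\theta+(i-1)\delta\text{ for all }i\}.
$$

Integrating over $y_1$ gives $a_k(\theta)=\int_0^\theta a_{k-1}(s+\delta)\,ds$. The Abel polynomials $\theta(\theta+k\delta)^{k-1}/k!$ satisfy this recursion, as differentiation shows. Summing over $0\le k<n$ gives (1). ∎

### A.6 Proof of Theorem 4.1

Here $0<\delta<1$. Let $\pi_i(t)=e^{-t}t^i/i!$ and

$$
G(t)=\sum_{i<n}\pi_i(t)=\mathbb P(\Gamma_n\ge t),\qquad G'=-\pi_{n-1}.
$$

Write $[u^k]$ for the coefficient of $u^k$ in a power series. For $t>n\delta$, the summand of index $k$ in (1) equals

$$
[u^k]\,(1-\delta u)e^{(\theta+k\delta)(u-1)}=[u^{n-1}]\,e^{t(u-1)}(1-\delta u)\,u^ie^{-(i+1)\delta(u-1)},\qquad i=n-1-k .
$$

Indices $i\ge n$ contribute nothing to this coefficient. Summing the geometric series gives

$$
Q_{n,\delta}(t)=[u^{n-1}]\,e^{t(u-1)}\frac{1-\delta u}{e^{\delta(u-1)}-u}. \tag{14}
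$$

Let $N$ be Poisson with mean $\delta$, and put

$$
R(u)=\frac{1-e^{\delta(u-1)}}{1-u}=\sum_{j\ge0}\mathbb P(N>j)\,u^j .
$$

Then $e^{\delta(u-1)}-u=(1-u)(1-R(u))$. This is the factorization behind the Pollaczek–Khinchine formula for a queue with constant service time [22]. Taking logarithmic derivatives gives

$$
\frac{1-\delta u}{e^{\delta(u-1)}-u}=\frac1{1-u}+\sum_{j\ge0}w_ju^j,\qquad \sum_{j\ge0}w_ju^j=\delta+\frac{R'(u)}{1-R(u)} .
$$

The coefficients of $R$ are nonnegative, with $R(1)=\delta<1$ and $R'(1)=\delta^2/2$. Hence $w_j\ge0$ and $\sum_jw_j=\kappa/2$. Substitution in (14) yields

$$
Q_{n,\delta}(t)=G(t)+\sum_{j=0}^{n-1}w_j\,\pi_{n-1-j}(t),\qquad t>n\delta. \tag{15}
$$

Now put $t=\chi^2_{1-\alpha,2n}/2$. If $\alpha\le1/2$, then $t\ge n-1$, because the median of $\Gamma_n$ exceeds $n-1/3$ [6]. In particular, $t+\kappa/2>n\delta$. For $y\ge n-1$, the probabilities $\pi_i(y)$ are nondecreasing in $i\le n-1$, and $\pi_{n-1}(y)$ is nonincreasing in $y$. Therefore

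$$
Q_{n,\delta}(t+\kappa/2)\le G(t+\kappa/2)+\frac\kappa2\,\pi_{n-1}(t+\kappa/2)\le G(t)=\alpha .
$$

Together with (6), this proves (7).

For fixed $\alpha\in(0,1)$, we have $t=n+z_\alpha\sqrt n+o(\sqrt n)$. Let $y$ stay within a bounded distance of $t$. Stirling's formula shows that $\sqrt n\,\pi_{n-1-j}(y)\to\phi(z_\alpha)$ for each fixed $j$, uniformly in such $y$, and that $\sqrt n\max_i\pi_i(y)$ is bounded. It follows that

$$
\sqrt n\,\{G(t+b/2)-\alpha\}\to-\frac b2\phi(z_\alpha),\qquad \sqrt n\sum_{j<n}w_j\pi_{n-1-j}(t+b/2)\to\frac\kappa2\phi(z_\alpha),
$$

the second limit by dominated convergence. Equations (6) and (15) give (8). ∎

### A.7 Proofs of Corollaries 1–3

*Corollary 1.* By Section A.5, $Q_{n,\delta}$ is the survival function of the continuously distributed variable $\max_{k\le n}\{\Gamma_k+(n-k+1)\delta\}$. Validity therefore follows from (6). If $\rho$ is nonincreasing and $\rho(S_n^{(r)})$ is valid under every design, then

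$$
\mathbb P(S_n^{(r)}\ge2t)\le\mathbb P\big(\rho(S_n^{(r)})\le\rho(2t)\big)\le\rho(2t).
$$

Taking the supremum over designs gives $Q_{n,\delta}(t)\le\rho(2t)$.

*Corollary 2.* Take $c_k=b_k/2+\delta$. Then $c_k^*=c_k$, and the right side of (5) is $\alpha$.

*Corollary 3.* Each $-\log P_{ki}$, and each $\zeta_0(I_{ki})$, satisfies (2) with the score $-\log u$. By convexity of $h$, so does their average within a stage. The tail average of this score is $1-\log p$, so Theorem 3.1 and the calculation in Section A.5 give the upper bound. For the adjusted statistic, sharpness follows by making all p-values within a stage identical.

For uniform p-values, fix $\varepsilon>0$. Choose a finite design with

$$
\mathbb P\Big(\sum_k\zeta_0(I_k)\ge t+\varepsilon\Big)\ge Q_{n,1}(t+\varepsilon)-\varepsilon .
$$

Given $I_k$ and the past, draw $P_{k1},\dots,P_{km_k}$ independently and uniformly from $I_k$. Each is uniform on $(0,1)$ given the earlier stages. As $\min_km_k\to\infty$, the average of $-\log P_{ki}$ in stage $k$ converges in probability to $\zeta_0(I_k)$. The lower limit of the left side of (9) is thus at least $Q_{n,1}(t+\varepsilon)-\varepsilon$. Let $\varepsilon\downarrow0$ and use the continuity of $Q_{n,1}$. ∎
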